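\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb C}
\newcommand{\serie}[1]{\{#1_{n}\}_n}
\newcommand{\GLT}{\sim_{GLT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\title{Band Perturbations of Diagonal Matrix Sequences\\ and the Loss of their Spectral Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A diagonal matrix sequence keeps its spectral symbol when a zero-distributed diagonal sequence is added to it. We show that this fails for tridiagonal perturbations, even if their norm tends to zero, and we find the threshold. Tridiagonal perturbations of norm $o(1/\sqrt{\log n})$ preserve the symbol of every complex diagonal sequence. On the other hand, there is a diagonal sequence with an almost everywhere nonzero symbol that is made nilpotent by tridiagonal perturbations whose norm tends to zero and is at most $1/\sqrt{\log n}$ for infinitely many $n$. The failure depends on the order of the diagonal entries: a diagonal Generalized Locally Toeplitz (GLT) sequence keeps its symbol under zero-distributed perturbations of any fixed bandwidth, provided that the entries satisfy a logarithmic growth condition.
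\end{abstract}

\section{Introduction}

Let $\serie A$ be a \textit{matrix sequence}, that is, $A_n\in\CC^{n\times n}$ for every $n$. A measurable function $k:[0,1]\to\CC$ is a \textit{spectral symbol} of the sequence, written $\serie A\sim_\lambda k$, if
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\lambda_i(A_n))=\int_0^1F(k(x))\,dx\qquad\forall F\in C_c(\CC).
\]
We write $\serie A\sim_\sigma k$ when the same relation holds with the singular values on the left and $|k|$ on the right. A sequence with $\serie Z\sim_\sigma0$ is called \textit{zero-distributed}. This happens, for instance, when the spectral norm $\|Z_n\|$ tends to zero.

Symbols are usually computed by discarding zero-distributed terms. This is always allowed for singular values, but for eigenvalues it needs a justification. Barbarino \cite[Lemma 2.4]{Diag} proved that
\begin{equation}\label{main}
\serie D\sim_\lambda k,\quad \serie Z\sim_\sigma0\quad\implies\quad\{D_n+Z_n\}_n\sim_\lambda k
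\end{equation}
whenever $D_n$ and $Z_n$ are both diagonal. The entries may be complex, unbounded, and listed in any order. We ask how much of (\ref{main}) survives when $Z_n$ is allowed to occupy the neighbouring diagonals.

If $D_n$ is real, then (\ref{main}) holds for all $Z_n$ with $\|Z_n\|\to0$, by the results on perturbed Hermitian sequences of Golinskii and Serra-Capizzano \cite{GoS} and of Barbarino and Serra-Capizzano \cite{BS}. For complex $D_n$, the best general condition that we know is that the Frobenius norm of $Z_n$ tends to zero (\cite[Lemma 5.1]{Conj}, see also \cite{BG}). In terms of the spectral norm this gives $\|Z_n\|=o(n^{-1/2})$, even for tridiagonal $Z_n$. In the other direction, normal operators can be approximated by nilpotent ones, as shown by Herrero \cite{Her} (see also Hadwin \cite{Had}), but there the perturbation is not required to be banded in a basis of eigenvectors. Random tridiagonal perturbations of tridiagonal matrices with slowly varying entries are studied in \cite{GiS}. Here the perturbations are deterministic and arbitrary.

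\medskip

Our main result, proved in Section 3, is that three diagonals and a vanishing norm are enough to send the whole spectrum to zero.

\begin{theorem*}
There exist a measurable $k:[0,1]\to\CC$ with $k\ne0$ almost everywhere, a diagonal sequence $\serie D\sim_\lambda k$ and a tridiagonal sequence $\serie Z$ such that every $D_n+Z_n$ is nilpotent, $\|Z_n\|\to0$, and
\[
\|Z_n\|\le\frac1{\sqrt{\log n}}\qquad\text{for infinitely many }n.
\]
\end{theorem*}

If we replace $Z_n$ by zero for the other values of $n$, we obtain a counterexample to (\ref{main}) with $\|Z_n\|=O(1/\sqrt{\log n})$. No smaller order is possible, as we prove in Section 2.

\begin{theorem*}
If $\serie D\sim_\lambda k$ is a diagonal sequence and $\serie Z$ is a tridiagonal sequence, then
\[
\|Z_n\|=o\left(\frac1{\sqrt{\log n}}\right)\implies\{D_n+Z_n\}_n\sim_\lambda k.
\]
\end{theorem*}

The rate can be understood as the displacement of a random walk. Take a tridiagonal matrix with off-diagonal entries of modulus about one and with clustered eigenvalues. An exponentially small perturbation spreads the eigenvalues over a curve of fixed size. We divide the curve into a fixed number of arcs, assign each arc to a smaller matrix, and repeat. After about $\log n$ steps the eigenvalues have become diagonal entries, and they have moved by about $\sqrt{\log n}$. The difficulty is to join the smaller matrices without changing the spectrum, and we do this with the maximum principle.

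\medskip

The central theme of \cite{Diag} is the order of the diagonal entries. It is shown there that a diagonal sequence is a Generalized Locally Toeplitz (GLT) sequence with symbol $k(x)\otimes1$ exactly when the piecewise linear interpolants of its entries converge in measure to $k$. Every diagonal sequence with spectral symbol $k$ can be permuted into this form, by \cite{Diag} in the real case and by \cite{Meas} in the complex case. We refer to \cite{GS} for the GLT theory. In Section 4 we show that this order protects the symbol. A matrix has \textit{bandwidth} $b$ if its entries vanish for $|i-j|>b$.

\begin{theorem*}
Let $\serie D\GLT k(x)\otimes1$ be diagonal, and let $\serie Z\sim_\sigma0$ have a fixed bandwidth. Then
\[
\sum_{i,j}\log\big(1+|[D_n+Z_n]_{i,j}|\big)=O(n)\implies\{D_n+Z_n\}_n\sim_\lambda k.
\]
\end{theorem*}

Our example satisfies this growth condition. Hence there are permutation matrices $P_n$ for which $\{P_nD_nP_n^T+Z_n\}_n\sim_\lambda k$, although $D_n+Z_n$ is nilpotent.

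The symbol in the example is obtained by compactness, and we do not claim that it, or the sequence $\serie D$, is bounded. The example applies to every bandwidth $b\ge1$, whereas we prove that the rate $o(1/\sqrt{\log n})$ is sufficient only for $b=1$.

\section{Determinants and Potentials}

This section compares the characteristic polynomial $\chi_A(z)=\det(zI-A)$ of a tridiagonal matrix with that of its diagonal. The estimates give the second theorem of the introduction, and they are also needed to build the example.

The letter $C$ denotes positive absolute constants, which may change from line to line. The closed disc with centre $c$ and radius $r$ is $B(c,r)$, and $B_r=B(0,r)$. Integrals over subsets of $\CC$ are taken with respect to area, and $|E|$ is the area of $E$.

\subsection{Logarithmic Potentials}

In the definition of spectral symbol it is enough to consider $F\in C_c^\infty(\CC)$, since these functions are uniformly dense in $C_c(\CC)$. For such $F$,
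\begin{equation}\label{green}
\Sigma_F(A):=\sum_iF(\lambda_i(A))=\frac1{2\pi}\int_\CC\Delta F\,\log|\chi_A|.
\end{equation}
We will use the elementary relations
\begin{equation}\label{elem}
\int_{B_r}\frac1{|z-\lambda|}\le2\pi r,\qquad\int_\CC\log^+\frac\eta{|z-\lambda|}=\frac{\pi\eta^2}2 .
\end{equation}

The second part of the next lemma is a case of the classical isoperimetric estimate for potentials, see \cite{Tal}.

\begin{lemma}\label{area}$ $
\begin{enumerate}
\item If $P$ is a monic polynomial of degree $N$ and $E$ is a bounded set of positive area, then
\[
\int_E\log|P|\ge\frac N2|E|\left(\log\frac{|E|}\pi-1\right).
\]
\item If $X$ is a rational function with $|X(\infty)|<1$ and at most $N$ poles, counted with multiplicity, then
\[
\int_\CC\log^+|X|\le\frac N2\,\big|\{|X|>1\}\big|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Among the sets of a given area, the integral of $\log|z-\lambda|$ is smallest on the disc centred at $\lambda$. Summing over the roots of $P$ gives the first part.

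For the second part, let $u=\log|X|$. For all but finitely many $y>0$, the bounded set $\{u>y\}$ has a smooth boundary $\gamma_y$, and the argument principle gives $\int_{\gamma_y}|\nabla u|\,ds\le2\pi N$. By the isoperimetric and Cauchy--Schwarz inequalities,
\[
4\pi|\{u>y\}|\le\operatorname{length}(\gamma_y)^2\le2\pi N\int_{\gamma_y}\frac{ds}{|\nabla u|}.
\]
We integrate over $y>0$ and use the coarea formula, obtaining $4\pi\int u^+\le2\pi N|\{u>0\}|$.
\end{proof}

\subsection{Tridiagonal Matrices}

Given $d\in\CC^n$ and $a\in\CC^{n-1}$, consider the complex symmetric matrix
\[
J=J(d,a)=\begin{pmatrix}
d_1&a_1&&\\
a_1&d_2&\ddots&\\
&\ddots&\ddots&a_{n-1}\\
&&a_{n-1}&d_n
\end{pmatrix}.
\]
A connected component of the union of the Gershgorin discs contains as many eigenvalues as centres. So, if $|a_j|\le\ve$ for all $j$, the eigenvalues can be numbered in such a way that
\begin{equation}\label{gersh}
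|\lambda_j(J)-d_j|\le4n\ve\qquad\forall j.
\end{equation}

For $0\le s<t\le n+1$, let $[s,t]$ be the characteristic polynomial of the principal submatrix of $J$ on the indices strictly between $s$ and $t$. It is monic of degree $t-s-1$. With the convention $[s,s]=0$, we have
\begin{equation}\label{rec}
[s,u+1]=(z-d_u)[s,u]-a_{u-1}^2[s,u-1]\qquad s<u\le n.
\end{equation}
These polynomials satisfy Euler's identity for continuants,
\begin{equation}\label{euler}
[s,t][j,u]-[s,u][j,t]=(a_j\cdots a_{t-1})^2\,[s,j][t,u]\qquad s<j\le t\le u.
\end{equation}
Indeed, both sides vanish for $u=t$. They agree for $u=t+1$, by (\ref{rec}) and induction on $t$ starting from $t=j$. Finally, they satisfy the same recurrence in $u$.

Let $J^{(j)}$ be the matrix obtained from $J$ by erasing the off-diagonal entries in row $j$ and column $j$. We call this operation a \textit{cut} at $j$. The following lemma bounds its effect, with no assumption on $d$. The proof doubles the length of an interval at each step, in the spirit of the avalanche principle of Goldstein and Schlag \cite{GoSch}.

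\begin{lemma}\label{cut}
If $J=J(d,a)$ has size $n$ and $|a_i|\le\ve$ for all $i$, then
\[
\int_\CC\log^+\frac{|\chi_{J^{(j)}}|}{8n^2|\chi_J|}\le C\ve^2n\qquad\forall j=1,\dots,n.
\]
\end{lemma}
\begin{proof}
After scaling $J$ and $z$, we can take $\ve=1$. For $0\le s<j<t\le n+1$ let
\[
H_j^{s,t}=\frac{(z-d_j)[s,j][j,t]}{[s,t]},
\]
so that $H_j^{0,n+1}=\chi_{J^{(j)}}/\chi_J$. These rational functions tend to $1$ at infinity, so the number
\[
\Gamma=\max_{s<j<t}\ \frac1{t-s-1}\int_\CC\log^+\frac{|H_j^{s,t}|}{8(t-s-1)^2}
\]
is finite. It is enough to prove that $\Gamma\le C+\Gamma/2$.

\medskip\noindent
Step 1. We enlarge the interval on one side. Suppose that $s<j<t<u$, and that
\[
m:=t-j-1\ge1,\qquad u-s-1\le5m.
\]
The quotient
\[
X=\frac{H_j^{s,u}}{H_j^{s,t}}=\frac{[s,t][j,u]}{[s,u][j,t]}
\]
has at most $6m$ poles and tends to $1$ at infinity. By (\ref{euler}),
\[
1-\frac1X=(a_j\cdots a_{t-1})^2\,\frac{H_j^{s,t}\,H_t^{j,u}}{(z-d_j)(z-d_t)[j,t]^2}.
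\]
On the bounded set $E=\{|X|>2\}$ the left side has modulus larger than $1/2$. Therefore, almost everywhere on $E$,
\[
\log\big|(z-d_j)(z-d_t)[j,t]^2\big|\le\log2+\log|H_j^{s,t}|+\log|H_t^{j,u}|.
\]
Assume that $|E|\ge\pi e$, and integrate over $E$. We use the first part of Lemma \ref{area} on the left and the definition of $\Gamma$ on the right, and find
\[
m|E|\left(\log\frac{|E|}\pi-1\right)\le|E|\big(\log2+2\log(200m^2)\big)+10m\Gamma\le12m|E|+10m\Gamma.
\]
Thus $|E|(\log(|E|/\pi)-13)\le10\Gamma$. It follows that $|E|\le\pi e^{253}$ or $|E|\le\Gamma/24$, so in every case $|E|\le C+\Gamma/24$. The second part of Lemma \ref{area}, applied to $X/2$, gives
\begin{equation}\label{step}
\int_\CC\log^+\frac{|X|}2\le3m\left(C+\frac\Gamma{24}\right).
\end{equation}
The number $\Gamma$ does not change if the order of the indices is reversed, so the same bound holds for an enlargement on the left.

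\medskip\noindent
Step 2. Fix any $s<j<t$, let $N=t-s-1$, and consider the intervals
\[
I(x,y)=\{i:\ s<i<t,\ j-x\le i\le j+y\}.
\]
The function $H_j$ associated with $I(1,1)$ has at most three poles and satisfies
\[
\frac1{H_j}=1-\frac{a_{j-1}^2}{(z-d_{j-1})(z-d_j)}-\frac{a_j^2}{(z-d_j)(z-d_{j+1})},
\]
where a term is omitted if it involves an index outside the interval. Hence $|H_j|\le2$ outside three discs of radius $2$, and Lemma \ref{area} gives $\int\log^+(|H_j|/2)\le18\pi$.

Choose the integer $h\ge0$ with $N\le2^h<2N$. We reach the whole interval through the $2h$ enlargements
\[
I(m,m)\to I(m,2m)\to I(2m,2m),\qquad m=1,2,4,\dots,2^{h-1}.
\]
If an enlargement changes the interval, then the side being enlarged had exactly $m$ indices, and the new interval has at most $4m+1\le5m$ indices. So (\ref{step}) applies. The sum of the values of $m$ over all the enlargements is at most $4N$, and $2\cdot2^{2h}\le8N^2$. Since $\log^+(xy)\le\log^+x+\log^+y$, we obtain
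\[
\int_\CC\log^+\frac{|H_j^{s,t}|}{8N^2}\le18\pi+12N\left(C+\frac\Gamma{24}\right).
\]
Dividing by $N$ and taking the maximum, we get $\Gamma\le C+\Gamma/2$.
\end{proof}

\subsection{Small Perturbations}

A tridiagonal matrix is reduced to small blocks by about $\log n$ rounds of cuts, and Lemma \ref{cut} controls each round.

\begin{lemma}\label{compare}
Let $J=J(d,a)$ have size $n\ge2$, with $|a_j|\le\ve$ for all $j$, and let $D=\diag(d)$. For every $r>0$ and every integer $\ell\ge1$,
\[
\frac1n\int_{B_r}\left|\log\frac{|\chi_J|}{|\chi_D|}\right|\le C\left(\ve^2\log n+\frac{r^2}{\sqrt\ell}+r\ell\ve\right).
\]
\end{lemma}
\begin{proof}
Hadamard's inequality gives $|\chi_J(z)|\le\prod_j(|z-d_j|+2\ve)$. By (\ref{elem}),
\[
\int_{B_r}\log^+\frac{|\chi_J|}{|\chi_D|}\le\sum_j\int_{B_r}\frac{2\ve}{|z-d_j|}\le4\pi r\ve n.
\]

For the opposite quotient, cut every block of size larger than $\ell$ at a middle index, starting from $J$. Repeat until a matrix $J'$ with blocks of size at most $\ell$ is reached. In round $g=0,1,\dots$ we cut at most $2^g$ disjoint blocks, each of size at most $x_g=n/2^g$, and the round takes place only if $x_g>\ell$. In particular there are at most $1+\log_2n$ rounds. We apply Lemma \ref{cut} to each block that is cut, and use $\log(8x^2)\le C\sqrt x$ for $x\ge1$. This gives
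\[
\int_{B_r}\log^+\frac{|\chi_{J'}|}{|\chi_J|}\le\sum_{g:\,x_g>\ell}\left(C\ve^2n+\pi r^2\,\frac n{x_g}\log(8x_g^2)\right)\le Cn\left(\ve^2\log n+\frac{r^2}{\sqrt\ell}\right).
\]
By (\ref{gersh}), applied to each block, the eigenvalues of $J'$ can be numbered so that $|\lambda_j(J')-d_j|\le4\ell\ve$. Therefore
\[
\int_{B_r}\log^+\frac{|\chi_D|}{|\chi_{J'}|}\le\sum_j\int_{B_r}\frac{4\ell\ve}{|z-\lambda_j(J')|}\le8\pi r\ell\ve n.
\]
The sum of the three estimates proves the lemma.
\end{proof}

\begin{theorem}\label{stable}
Let $\serie D\sim_\lambda k$ be a diagonal sequence, and let $\serie Z$ be a tridiagonal sequence with $\|Z_n\|=o(1/\sqrt{\log n})$. Then $\{D_n+Z_n\}_n\sim_\lambda k$.
\end{theorem}
\begin{proof}
Let $D_n'=\diag(d)$ be the diagonal part of $D_n+Z_n$, and choose $a_j$ with $a_j^2=[Z_n]_{j,j+1}[Z_n]_{j+1,j}$. Then $|a_j|\le\|Z_n\|$, and $D_n+Z_n$ has the same characteristic polynomial as $J(d,a)$. Let $F$ be smooth and supported in $B_r$. By (\ref{green}) and Lemma \ref{compare},
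\[
\limsup_{n\to\infty}\frac1n\big|\Sigma_F(D_n+Z_n)-\Sigma_F(D_n')\big|\le C\|\Delta F\|_\infty\frac{r^2}{\sqrt\ell}\qquad\forall\ell\ge1,
\]
so the limit is zero. The entries of $D_n'$ and $D_n$ differ by at most $\|Z_n\|$, hence also $\Sigma_F(D_n')-\Sigma_F(D_n)=o(n)$.
\end{proof}

\section{Nilpotent Sequences}

We now look for nilpotent matrices $J(d,a)$ with $|a_j|\le1$ and with a large diagonal. To measure its size we use the functions
\[
\psi_r(\lambda)=\frac1{\pi r^2}\int_{B_r}\log|z-\lambda|=
\begin{cases}
\log r-\dfrac12+\dfrac{|\lambda|^2}{2r^2}&|\lambda|\le r,\\[2mm]
\log|\lambda|&|\lambda|\ge r.
\end{cases}
\]
The function $\psi_r$ is subharmonic and $(1/r)$-Lipschitz, and
\begin{equation}\label{psi}
-\frac12\le\psi_r(\lambda)-\log\max\{r,|\lambda|\}\le0,\qquad0\le\frac{\partial\psi_r(\lambda)}{\partial r}\le\frac1r.
\end{equation}
For a monic polynomial $P$ with roots $\lambda_1,\dots,\lambda_n$, and for $d\in\CC^n$, we set
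\[
M_r(P)=\frac1{\pi r^2}\int_{B_r}\log|P|=\sum_j\psi_r(\lambda_j),\qquad\Psi(d)=\sum_j\psi_1(d_j).
\]

\subsection{Prescribed Characteristic Polynomials}

The first lemma turns a direct sum into a matrix with large off-diagonal entries, keeping the spectrum and without decreasing $\Psi$. As in the complex additive inverse eigenvalue problem \cite{Fri}, we treat the diagonal entries as the unknowns of a polynomial system.

\begin{lemma}\label{maxp}
Let $\beta>0$, and let $|a_j|\le\beta$ for all $j$. There exists $J(d',a')$ with the same characteristic polynomial as $J(d,a)$ such that
\[
|a_j'|=\beta\quad\forall j,\qquad\Psi(d')\ge\Psi(d).
\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of pairs $(d',a')$ with $|a_j'|\le\beta$ for all $j$ and with the given characteristic polynomial. It is nonempty, and it is compact by (\ref{gersh}). Among the points of $\mathcal K$ that maximize $\Psi(d')$, choose one with the largest Euclidean norm.

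Suppose that $|a_j'|<\beta$ for some $j$, and freeze the other off-diagonal entries. Prescribing the characteristic polynomial imposes $n$ polynomial equations on the remaining $n+1$ variables. Every irreducible component of the solution set thus has dimension at least one. In particular, the solution set contains an algebraic curve through the chosen point. A local parametrization of a branch of this curve is a nonconstant holomorphic map $\varphi$ from a small open disc into $\mathcal K$, which sends the centre to the chosen point.

Along $\varphi$ the function $\Psi$ is subharmonic and has a maximum at the centre, so it is constant. Then the subharmonic function $\|\varphi\|^2$ also has a maximum at the centre, and is constant. This is impossible, because $\Delta\|\varphi\|^2=4\|\varphi'\|^2$ is not identically zero.
\end{proof}

Once the off-diagonal entries are large, the constant term of the characteristic polynomial can be changed at a negligible cost. We use the classical reconstruction of a Jacobi matrix from its moments (see \cite{Beck} for the complex case). Thanks to Lemma \ref{cut}, the resulting estimate does not depend on $d$.

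\begin{lemma}\label{const}
There is an absolute constant $0<\rho\le1/2$ with the following property. Let $J=J(d,a)$ have size $n$, with $1/2\le|a_j|\le1$ for all $j$, and let its eigenvalues lie in a disc of radius $1$. If $|\tau|\le\rho^n$, there exists a symmetric tridiagonal matrix $\wt J$ such that
\[
\chi_{\wt J}=\chi_J+\tau,\qquad\|\wt J-J\|\le2^{-n}.
\]
\end{lemma}
\begin{proof}
After subtracting a multiple of the identity, we can suppose that the disc is $B_1$. Then $M_1(\chi_J)\le0$, and Lemma \ref{cut} gives $M_1(\chi_{J^{(j)}})\le Cn$ for every $j$. By (\ref{psi}),
\[
\prod_i\max\{1,|\lambda_i(J^{(j)})|\}\le C^n.
\]
Recall that $\chi_{J^{(j)}}=(z-d_j)[0,j][j,n+1]$. Thus $|d_j|\le C^n$ for every $j$, and so $\|J\|\le C^n$. Moreover, $[0,j]$ and $[j,n+1]$ are bounded by $C^n$ on the circle $|z|=2$, because $|z-\lambda|\le3\max\{1,|\lambda|\}$ there.

The polynomials
\[
p_j=\frac{[0,j]}{a_1\cdots a_{j-1}},\qquad j=1,\dots,n,
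\]
have degree $j-1$ and are also bounded by $C^n$ on this circle. By (\ref{rec}) they satisfy $p_j(J)e_1=e_j$. Since $|\chi_J|\ge1$ on the circle and $|\tau|\le1/2$, we can define on polynomials the functional
\[
\mathcal L_\tau(f)=\frac1{2\pi\mathrm i}\oint_{|z|=2}f(z)\,\frac{[1,n+1](z)}{\chi_J(z)+\tau}\,dz.
\]
Consider the symmetric matrices
\[
G=\big[\mathcal L_\tau(p_ip_j)\big]_{i,j=1}^n,\qquad G'=\big[\mathcal L_\tau(zp_ip_j)\big]_{i,j=1}^n.
\]
By Cramer's rule, $\mathcal L_0(f)=e_1^Tf(J)e_1$. As $J$ is symmetric, for $\tau=0$ the two matrices are $I$ and $J$. On the circle we have $|(\chi_J+\tau)^{-1}-\chi_J^{-1}|\le2|\tau|$. So, in the Frobenius norm,
\[
\delta:=\|G-I\|_F\le C^n|\tau|,\qquad\|G'-J\|_F\le C^n|\tau|.
\]
If $\rho$ is small enough, then $\delta\le1/8$.

Let $T$ be the linear map that keeps the strictly lower triangular part of a matrix and half of its diagonal, and erases the rest. The map
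\[
Y\mapsto T(G-I-YY^T)
\]
sends the ball $\|Y\|_F\le2\delta$ into itself, with Lipschitz constant at most $4\delta\le1/2$. Its fixed point $Y$ is lower triangular and satisfies $G=(I+Y)(I+Y)^T$. The matrix $S=(I+Y)^{-1}$ is lower triangular, and $\|S-I\|\le3\delta$. The polynomials $q_i=\sum_jS_{i,j}p_j$ have degree $i-1$, and $\mathcal L_\tau(q_iq_j)=[SGS^T]_{i,j}=\delta_{ij}$.

The functional $\mathcal L_\tau$ vanishes on the multiples of $\chi_J+\tau$. Consequently
\[
\wt J:=SG'S^T=\big[\mathcal L_\tau(zq_iq_j)\big]_{i,j=1}^n
\]
represents the multiplication by $z$ on $\CC[z]/(\chi_J+\tau)$ in the basis $q_1,\dots,q_n$. Its characteristic polynomial is therefore $\chi_J+\tau$. It is a Hessenberg matrix because of the degrees of the $q_i$, and it is symmetric, so it is tridiagonal. Finally, the bounds on $S-I$, $G'-J$ and $J$ give $\|\wt J-J\|\le C^n|\tau|$. This is at most $2^{-n}$ if $\rho$ is small enough.
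\end{proof}

\subsection{Roots on a Lemniscate}

From now on $\rho$ is the constant of Lemma \ref{const}. We need two facts on the roots of $P-\tau$ when the roots of $P$ are clustered. They form a bounded number of new clusters, and for a suitable $\tau$ they are more spread out than the roots of $P$.

\begin{lemma}\label{split}
Let $P$ be monic of degree $n\ge44$, with roots in $B(c,\rho/4)$, and let $|\tau|=\rho^n$. The roots of $P-\tau$ lie in $B(c,5\rho/4)$, and
\[
P-\tau=P_1\cdots P_{44},
\]
where each $P_i$ is monic, has degree $\lfloor n/44\rfloor$ or $\lceil n/44\rceil$, and has its roots in a disc of radius $\rho/4$.
\end{lemma}
\begin{proof}
We can take $c=0$. The lemniscate $\{|P|=\rho^n\}$ is contained in the annulus $3\rho/4\le|z|\le5\rho/4$. In this annulus the roots of $P$ satisfy $|\lambda_j/z|\le1/3$, so
\[
\operatorname{Re}\frac{zP'(z)}{P(z)}=\sum_j\operatorname{Re}\frac1{1-\lambda_j/z}\ge\frac{3n}4.
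\]
Hence $|P|$ has a positive radial derivative there, and the lemniscate is a smooth Jordan curve that encloses all the roots of $P$. The map $P$ is an $n$-fold covering of a circle by this curve. We can thus parametrize the curve by $z(\theta)$, $0\le\theta<2\pi n$, with $P(z(\theta))=\tau e^{\mathrm i\theta}$, and then
\[
|z'(\theta)|=\left|\frac{P(z(\theta))}{P'(z(\theta))}\right|\le\frac{5\rho}{3n}.
\]
The roots of $P-\tau$ are the points $z(2\pi j)$, and consecutive ones are at distance at most $11\rho/n$. Divide them into $44$ groups of consecutive roots, with the stated cardinalities. Each root is within $(n/44)(11\rho/n)=\rho/4$ of the first root of its group.
\end{proof}

Let $\gamma=\rho^2/500$ and $r_s=\sqrt{1+\gamma s}$ for $s=0,1,2,\dots$

\begin{lemma}\label{gain}
Let $P$ be monic of degree $n$, with roots in a disc of radius $\rho/4$. For every $s\ge0$ there exists $\tau$ such that
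\[
|\tau|=\rho^n,\qquad M_{r_s}(P-\tau)\ge M_{r_{s+1}}(P).
\]
\end{lemma}
\begin{proof}
By Jensen's formula, the mean of $M_{r_s}(P-\tau)$ over the circle $|\tau|=\rho^n$ is $M_{r_s}(P)+\Theta$, where
\[
\Theta=\frac1{\pi r_s^2}\int_{B_{r_s}}\log^+\frac{\rho^n}{|P|}\ge0.
\]
It is enough to show that $\Theta\ge M_{r_{s+1}}(P)-M_{r_s}(P)$. If $P$ has no root in $B_{r_{s+1}}$, the right side is zero.

Otherwise there is a root $\lambda$ with $|\lambda|\le r_{s+1}\le r_s+\rho/8$. The set $B_{r_s}\cap B(\lambda,\rho/4)$ contains a disc of radius $\rho/16$: to find its centre, move from $\lambda$ towards the origin by $\min\{|\lambda|,3\rho/16\}$. On this disc $|P|\le(3\rho/4)^n$. Using (\ref{psi}) in the last step, we get
\[
\Theta\ge\frac{n\rho^2\log(4/3)}{256\,r_s^2}\ge\frac{n\gamma}{2r_s^2}\ge n\log\frac{r_{s+1}}{r_s}\ge M_{r_{s+1}}(P)-M_{r_s}(P).\qedhere
\]
\end{proof}

\subsection{Main Results}

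The four lemmas above form one step of an induction. We use the numbers $\beta_n=1-2^{-n}$ to absorb the errors produced by Lemma \ref{const}.

\begin{lemma}\label{induction}
Let $s\ge0$, and let $P$ be monic of degree $n\ge44^s$, with roots in a disc of radius $\rho/4$. There exists $J=J(d,a)$ such that
\[
\chi_J=P,\qquad|a_j|\le\beta_n\quad\forall j,\qquad\Psi(d)\ge M_{r_s}(P)-n\beta_n.
\]
\end{lemma}
\begin{proof}
For $s=0$ we have $r_0=1$, and we take the diagonal matrix of the roots of $P$.

Suppose that the statement holds for $s$, and let $n\ge44^{s+1}$. Choose $\tau$ by Lemma \ref{gain}, and write $P-\tau=P_1\cdots P_{44}$ by Lemma \ref{split}. The degree of each $P_i$ is between $44^s$ and $n-1$, so the inductive hypothesis provides a matrix for each factor. Their direct sum has characteristic polynomial $P-\tau$ and off-diagonal entries of modulus at most $\beta_{n-1}$. Its diagonal $d$ satisfies
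\[
\Psi(d)\ge\sum_{i=1}^{44}M_{r_s}(P_i)-n\beta_{n-1}=M_{r_s}(P-\tau)-n\beta_{n-1}\ge M_{r_{s+1}}(P)-n\beta_{n-1}.
\]
By Lemma \ref{maxp}, we can keep the characteristic polynomial and this lower bound while requiring $|a_j|=\beta_{n-1}$ for all $j$.

Now $1/2\le\beta_{n-1}\le1$, and the roots of $P-\tau$ lie in a disc of radius $5\rho/4<1$. Lemma \ref{const} gives a symmetric tridiagonal matrix with characteristic polynomial $P$, whose entries differ from the previous ones by at most $2^{-n}$. Since $\psi_1$ is $1$-Lipschitz and $\beta_{n-1}+2^{-n}=\beta_n$, this matrix proves the statement for $s+1$.
\end{proof}

We can now determine how large the diagonal of a nilpotent tridiagonal matrix can be.

\begin{theorem}\label{finite}
There is an absolute constant $C$ such that the following hold for every $n\ge3$.
\begin{enumerate}
\item Every nilpotent $J(d,a)$ of size $n$ with $|a_j|\le1$ for all $j$ satisfies
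\[
\frac1n\sum_{j=1}^n\log^+\frac{|d_j|}{\sqrt{\log n}}\le C.
\]
\item There exists a nilpotent $J(d,a)$ of size $n$ with $|a_j|\le1$ for all $j$ and
\[
\frac1n\sum_{j=1}^n\left|\log\frac{\max\{1,|d_j|\}}{\sqrt{\log n}}\right|\le C.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R=\sqrt{\log n}\ge1$. Lemma \ref{compare}, with $\ve=\ell=1$ and $r=R$, gives
\[
\sum_j\psi_R(d_j)\le M_R(z^n)+Cn\le n\log R+Cn,
\]
and the first statement follows from (\ref{psi}).

For the second one, apply Lemma \ref{induction} to $P=z^n$ with $s=\lfloor\log n/\log44\rfloor$. Since $r_s^2\ge\gamma(1+s)\ge\gamma R^2/\log44$, we obtain a nilpotent matrix with $|a_j|\le1$ and
\[
\frac1n\sum_j\log\max\{1,|d_j|\}\ge\frac{\Psi(d)}n\ge\log r_s-\frac32\ge\log R-C.
\]
Let $y_j=\log(\max\{1,|d_j|\}/R)$. The mean of the $y_j$ is at least $-C$, and the mean of their positive parts is at most $C$ by the first statement. We conclude with the identity $|y_j|=2y_j^+-y_j$.
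\end{proof}

The two bounds have the same order. For this reason, after a rescaling, the diagonal entries neither escape to infinity nor accumulate at zero.

\begin{theorem}\label{example}
There exist a measurable $k:[0,1]\to\CC$ with $k\ne0$ almost everywhere, a diagonal sequence $\serie D$ and a tridiagonal sequence $\serie Z$ such that
\begin{enumerate}
\item $\serie D\sim_\lambda k$ and $\sum_j\log(1+|[D_n]_{j,j}|)=O(n)$,
\item $\|Z_n\|\to0$, and $\|Z_n\|\le1/\sqrt{\log n}$ for infinitely many $n$,
\item $D_n+Z_n$ is nilpotent for every $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $n\ge3$, divide the matrix in the second part of Theorem \ref{finite} by $2\sqrt{\log n}$. Let $\wh D_n$ and $\wh Z_n$ be the diagonal and off-diagonal parts of the result. Then $\wh D_n+\wh Z_n$ is nilpotent and $\|\wh Z_n\|\le1/\sqrt{\log n}$.

Let $\mu_n$ be the probability measure that gives mass $1/n$ to each diagonal entry of $\wh D_n$. By Theorem \ref{finite},
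\begin{equation}\label{tight}
\int\log(1+|z|)\,d\mu_n(z)\le C.
\end{equation}
The measures are thus tight, and they converge weakly to a probability measure $\mu$ along an infinite set $\mathcal N$ of indices. Fix $0<\eta<1/2$. As soon as $2\eta\sqrt{\log n}\ge1$, the second part of Theorem \ref{finite} and Markov's inequality give
\[
\mu_n\{|z|<\eta\}\le\frac C{\log(1/(2\eta))}.
\]
The set is open, so the bound passes to $\mu$, and $\mu(\{0\})=0$. Every Borel probability measure on $\CC$ is the distribution of a measurable function on $[0,1]$. Let $k$ be such a function for $\mu$. Then $k\ne0$ almost everywhere.

For $n\in\mathcal N$ take $D_n=\wh D_n$ and $Z_n=\wh Z_n$. For $n\notin\mathcal N$, let $m$ be the largest element of $\mathcal N$ with $m\le\sqrt n$. Take for $D_n$ and $Z_n$ the direct sums of $\lfloor n/m\rfloor$ copies of $\wh D_m$ and of $\wh Z_m$, completed by a zero block. For the finitely many $n$ for which there is no such $m$, take zero matrices. The zero block has size $o(n)$ and $m\to\infty$ with $n$, so $\serie D\sim_\lambda k$ and $\|Z_n\|\to0$. The growth bound follows from (\ref{tight}), and the other properties hold by construction.
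\end{proof}

\section{Order of the Diagonal Entries}

We now show that the loss of the symbol in Theorem \ref{example} cannot occur for a diagonal GLT sequence. Throughout this section, $\serie D\GLT k(x)\otimes1$ is diagonal, $\serie Z\sim_\sigma0$ has a fixed bandwidth $b\ge1$, and $A_n=D_n+Z_n$ satisfies
\begin{equation}\label{budget}
\sum_{i,j}\log\big(1+|[A_n]_{i,j}|\big)\le Ln
\end{equation}
for a constant $L$.

We need only one fact from the GLT theory. Let $g$ be a step function on $[0,1]$, and let $D_n(g)=\diag(g(1/n),\dots,g(1))$. The GLT sequences form an algebra that contains $\{D_n(g)\}_n$ and the zero-distributed sequences, and GLT symbols are singular value symbols (see \cite{GS} or \cite[Section 2.3]{Diag}). Hence
\begin{equation}\label{glt}
\{A_n-D_n(g)\}_n\sim_\sigma k-g.
\end{equation}

\subsection{Overlapping Blocks}

We write $A[U]$ for the principal submatrix of $A$ on a set $U$ of indices, and $UV$ for the union of $U$ and $V$. The next lemma says that the distribution of the eigenvalues is additive over blocks with a long overlap.

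\begin{lemma}\label{overlap}
Let $U,V,W$ be adjacent intervals of indices, in this order and depending on $n$, with $\#V\ge\theta n$ for a fixed $\theta>0$. For every $F\in C_c^\infty(\CC)$,
\[
\Sigma_F(A_n[UVW])+\Sigma_F(A_n[V])=\Sigma_F(A_n[UV])+\Sigma_F(A_n[VW])+o(n).
\]
\end{lemma}
\begin{proof}
Fix $0<\ve<1$, and let $\nu_n$ be the number of off-diagonal entries of $Z_n$ with modulus larger than $\ve$. They occupy at least $\nu_n/(2b)$ rows. So we can select at least $\nu_n/(2b(2b+1))$ of them, in distinct rows that are congruent modulo $2b+1$. The submatrix of $Z_n$ on the selected rows and columns is diagonal, with the selected entries on its diagonal. Thus $Z_n$ has at least that many singular values larger than $\ve$, and $\nu_n=o(n)$.

Let $X$ be a matrix of bandwidth $b$ whose entries $x_{ij}$ are independent variables, and let
\[
\Phi(X)=\det X[UVW]\,\det X[V]-\det X[UV]\,\det X[VW].
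\]
This polynomial has degree at most two in each variable, and the moduli of its coefficients add up to at most $2(2b+1)^{2n}$. Suppose that $v,v+1\in V$, and set to zero all the $x_{ij}$ with $i\le v<j$. The four matrices become block triangular, the two products have the same factors, and $\Phi$ vanishes. Therefore every monomial of $\Phi$ contains some $x_{ij}$ with $i\le v<j$. One variable can serve at most $b$ values of $v$, so every monomial contains at least $(\theta n-1)/b$ distinct off-diagonal variables.

Let $F$ be supported in $B_r$, and substitute $X=zI-A_n$ with $z\in B_r$. By (\ref{budget}) we have $\prod_{i,j}(1+|x_{ij}|)\le(1+r)^ne^{Ln}$, so
\[
|\Phi(zI-A_n)|\le2\big((2b+1)(1+r)e^L\big)^{2n}\,\ve^{(\theta n-1)/b-\nu_n}.
\]
Here $\Phi(zI-A_n)=P-Q$, where $P=\chi_{A_n[UVW]}\chi_{A_n[V]}$ and $Q=\chi_{A_n[UV]}\chi_{A_n[VW]}$ are monic of the same degree $N\le2n$. Since $\ve$ is arbitrary, there are numbers $\eta_n\to0$ such that $|P-Q|\le\eta_n^N$ on $B_r$. On this disc,
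\[
\left|\log\frac{|P|}{|Q|}\right|\le\log2+\log^+\frac{\eta_n^N}{|P|}+\log^+\frac{\eta_n^N}{|Q|}.
\]
We split $P$ and $Q$ into linear factors and use (\ref{elem}). The integral of the right side over $B_r$ is at most $\pi r^2\log2+\pi N\eta_n^2=o(n)$, and (\ref{green}) completes the proof.
\end{proof}

Inside the blocks we will pass from singular values to eigenvalues. For every square matrix $Y$, Hadamard's inequality gives
\begin{equation}\label{had}
\sum_i\log^+\sigma_i(Y)\le\frac12\log\det(I+YY^*)\le\sum_{i,j}\log(1+|Y_{i,j}|).
\end{equation}

\begin{lemma}\label{weyl}
Let $K,\eta>0$ and $0<\delta\le1$. Suppose that a square matrix $Y$, of any size, has at most $\eta n$ singular values larger than $\delta$, and that $\sum_i\log^+\sigma_i(Y)\le Kn$. Then at most $2\eta n$ eigenvalues of $Y$ have modulus larger than $e^{K/(2\eta)}\sqrt\delta$.
\end{lemma}
\begin{proof}
If there were $h>2\eta n$ such eigenvalues, the modulus of their product would exceed $e^{Kn}\delta^{h/2}$. The product of the $h$ largest singular values is at most $e^{Kn}\delta^{h/2}$, and this contradicts Weyl's inequality.
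\end{proof}

\subsection{GLT Band Sequences}

In a diagonal GLT sequence, a bounded number of intervals is enough to make the entries nearly constant on each of them. So Lemma \ref{overlap} has to be applied only a bounded number of times, in place of the $\log n$ rounds of Lemma \ref{compare}.

\begin{theorem}\label{sorted}
Let $\serie D\GLT k(x)\otimes1$ be diagonal, and let $\serie Z\sim_\sigma0$ have a fixed bandwidth. If $A_n=D_n+Z_n$ satisfies (\ref{budget}), then $\serie A\sim_\lambda k$.
\end{theorem}
\begin{proof}
By (\ref{glt}) we have $\serie A\sim_\sigma k$. Together with (\ref{budget}) and (\ref{had}), this gives $\int_0^1\log^+|k|\le L$, and so $\int_0^1\log(1+|k|)\le L+1$.

Fix $F\in C_c^\infty(\CC)$ and $0<\eta<1$. Let $K=4L+4$, and choose $0<\delta\le\eta$ with $e^{K/(2\eta)}\sqrt\delta\le\eta$. We truncate $k$ and approximate the truncation in $L^1$. In this way we find an integer $q$ and a step function $g$, equal to $g_i$ on $((i-1)/q,i/q]$, such that
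\[
\int_0^1\log(1+|g|)\le L+2,\qquad\operatorname{meas}\{|k-g|\ge\delta\}<\frac\eta4.
\]
From now on $n$ is large. Let $I_i$ be the set of indices $j$ with $(i-1)/q<j/n\le i/q$. For $i<q$, let $V_i$ consist of the first $\lfloor\eta n/(8q)\rfloor$ indices of $I_{i+1}$, and let $V_q$ be empty. For each $i<q$, apply Lemma \ref{overlap} to $I_i$, $V_i$ and the set of all the indices after $V_i$. The sum of these identities is
\begin{equation}\label{sum}
\Sigma_F(A_n)=\sum_{i=1}^q\Sigma_F(A_n[I_iV_i])-\sum_{i=1}^{q-1}\Sigma_F(A_n[V_i])+o(n).
\end{equation}

Consider the matrix
\[
Y_n=\bigoplus_{i=1}^q\big(A_n[I_iV_i]-g_iI\big).
\]
By (\ref{glt}), at most $\eta n/2$ singular values of $A_n-D_n(g)$ are larger than $\delta$. We obtain $Y_n$ from this matrix in two stages. First we erase the entries that join different intervals $I_i$, which is a correction of rank at most $2bq$. Then we insert at most $\eta n/8$ rows and as many columns. Hence the number of singular values of $Y_n$ larger than $\delta$ is at most
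\[
\frac{\eta n}2+2bq+\frac{\eta n}4\le\eta n.
\]
Each entry of $A_n$ is used at most twice in $Y_n$, and each block has size at most $2n/q$. By (\ref{had}),
\[
\sum_i\log^+\sigma_i(Y_n)\le2Ln+\frac{2n}q\sum_{i=1}^q\log(1+|g_i|)\le Kn.
\]
Lemma \ref{weyl} now shows that the eigenvalues of $A_n[I_iV_i]$ are within $\eta$ of $g_i$, with at most $2\eta n$ exceptions over all the blocks.

Let $\omega_F$ be the modulus of continuity of $F$. The sets $V_i$ have at most $\eta n/8$ elements in total, so (\ref{sum}) gives
\[
\limsup_{n\to\infty}\left|\frac1n\Sigma_F(A_n)-\int_0^1F(g(x))\,dx\right|\le2\omega_F(\eta)+5\eta\|F\|_\infty.
\]
The integrals of $F(g)$ and $F(k)$ differ by at most $\omega_F(\eta)+\eta\|F\|_\infty$. We let $\eta\to0$ and obtain $\serie A\sim_\lambda k$.
\end{proof}

For bandwidth at least two, the right side of (\ref{budget}) cannot be replaced by $nL_n$ for any sequence $L_n\to\infty$. This follows from a variant of an example in \cite[Section 3.1]{Conj}. Let $D_n=0$, and let $Z_n$ be a weighted cyclic shift with $n-1$ weights equal to $e^{-L_n/2}$ and one weight equal to $e^{(n-1)L_n/2}$. If the cycle visits the indices in the order $1,3,5,\dots,6,4,2$, then $Z_n$ has bandwidth two. The sequence is zero-distributed, and the sum in (\ref{budget}) is at most $nL_n$ for large $n$, but $\chi_{Z_n}=z^n-1$.

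Finally, take the sequences $\serie D$, $\serie Z$ and the symbol $k$ of Theorem \ref{example}. By the complex version \cite{Meas} of \cite[Theorem 4.1]{Diag}, there are permutation matrices $P_n$ with $\{P_nD_nP_n^T\}_n\GLT k(x)\otimes1$. The matrices $P_nD_nP_n^T+Z_n$ satisfy (\ref{budget}), so Theorem \ref{sorted} applies. The same diagonal entries and the same perturbation thus give
\[
\{P_nD_nP_n^T+Z_n\}_n\sim_\lambda k,\qquad\{D_n+Z_n\}_n\sim_\lambda0.
\]

\end{document}
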